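# A phase transition for the RCover criterion in the absence of outliers

Claude

*Autonomous unpublished manuscript*

This paper asks what the global minimizer of the robust covariance criterion *RCover* does on clean Gaussian data. Let $K$ and $N$ be the smaller and the larger of the sample size $n$ and the dimension $p$, and let $c$ be the Huber cut-off. The first contribution is a sharp threshold for the fit that correctly ties all eigenvalues when the covariance is $\sigma^2I$ and $\sqrt N\ll K\ll N$. This fit is consistent above $c=\sigma^2K/8$ and inconsistent below it. At the threshold its limit jumps by the factor $\sqrt2$, because it creates about $K$ gross errors of its own. The second contribution concerns any covariance with a fixed set of distinct eigenvalues. If $\sqrt n\ll p\ll n$ and $c=o(p)$, no tuning gives both the correct multiplicities and consistency.

Keywords and phrases: Condensation, Eigenvalue regularization, Huber function, Phase transition, Stiefel manifold.

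## 1. INTRODUCTION

Grouping the eigenvalues of a sample covariance matrix regularizes it without any assumption of sparsity. Anderson (1963) treats known groups, while Huang and Lee (2016) and Tyler and Yi (2020) select the groups with a penalty. The *Cover* method of Huang and Lee is a penalized least-squares fit to the data matrix with its singular values squared, and they establish an oracle property for it when $p$ is fixed. Their robust version, *RCover*, uses an entrywise Huber loss and is supported by simulations.

On clean data, Huber's loss is expected to cost only some efficiency. In linear regression, M-estimates remain consistent in growing dimension (Huber, 1973; Portnoy, 1984), and their variance is inflated when the dimension is proportional to the sample size (El Karoui et al., 2013). The result closest in spirit to ours is the variance breakdown of Donoho and Montanari (2015), which needs contaminated errors. In these works the fitted values form a linear space. Matrices with tied singular values form a curved set, and we know of no asymptotic theory for a Huber fit to it.

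We show that on this set the cost can be consistency itself. One large residual in each column is charged only linearly, and it makes the remaining singular values cheaper to tie. The effect resembles the condensation produced by competing $L_1$ and $L_2$ constraints (Chatterjee, 2017). Suppose that $\Sigma=\sigma^2I$, $\sqrt N\ll K\ll N$ and $c/(\sigma^2K)\to t$. The ratio of the tied *RCover* estimate to the tied *Cover* estimate then tends to 1 if $t>1/8$. If $0<t<1/8$, it tends to the root $r>\sqrt2$ of
$$\sqrt{r^2-1}=2tr^4 .$$
For a fixed cut-off and $K=o(N)$, the tied fit is consistent if and only if $K^2=o(N)$.

Our results concern global minimizers of the criterion that defines *RCover*. The iteration used by Huang and Lee applies the Huber function to residuals of the unsquared data. We do not analyze that iteration, and our results do not contradict their simulations.

Section 2 develops the main bounds and treats the spherical case. Section 3 turns to several distinct eigenvalues, and Section 4 to proportional dimensions. Section 5 concludes.

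## 2. RCOVER WITHOUT OUTLIERS

Let the rows of the $n\times p$ matrix $Y$ be independent $N(0,\Sigma)$ vectors. Put $\gamma=K/N$ and let $N\to\infty$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is Euclidean length. Write $\langle A,B\rangle=\operatorname{tr}(A'B)$ and $\operatorname{sym}A=(A+A')/2$.

"Whp" means with probability tending to one. Bounds written with $O$, $o$ or a generic constant $C$ hold whp, uniformly over the matrices considered. If $K$ stays bounded, which matters only for Theorem 2(a), read $O$ as $O_P$.

### 2.1 The criterion

Let $\tilde U\tilde D\tilde V'$ be the singular value decomposition of $Y$. *RCover* minimizes
$$\rho_c\big(\tilde U\tilde D^2\tilde V'-UD^2V'\big)+\tau_1\sum_{k=1}^{K-1}\min\Big(\frac{|d_k^2-d_{k+1}^2|}{\tau_2},1\Big)\tag{1}$$
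over $U'U=V'V=I_K$ and $D=\operatorname{diag}(d_1\ge\dots\ge d_K\ge0)$. Here $\rho_c$ sums over entries the function equal to $u^2$ for $|u|\le c$ and to $2c|u|-c^2$ otherwise. We take one nonrandom cut-off $c$, which may depend on $n$ and $p$. *Cover* is the case $c=\infty$. For $n\ge p$ the estimate is $\hat\Sigma=\hat V\hat D^2\hat V'/n$. We shall use the familiar representation (e.g., She and Owen, 2011)
$$\rho_c(A)=\min\{\|F\|_F^2+2c\|B\|_1:F+B=A\}.\tag{2}$$

A *tied fit* is any minimizer of the loss in (1) subject to $d_1=\dots=d_K$. A minimizer of (1) that ties all its values is a tied fit, however $\tau_1$ and $\tau_2$ were selected. Let $\hat r$ be the ratio of its common value $\hat d_k^2$ to the value $K^{-1}\sum_k\tilde d_k^2$ given by *Cover*. When $\Sigma=\sigma^2I$ the latter is $\sigma^2N\{1+o(1)\}$, so we call the tied fit *consistent* if $\hat r\to1$ in probability.

To identify the role of the squaring, we allow any exponent $\alpha>0$ in the loss. Put
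$$T=\tilde U\tilde D^\alpha\tilde V'/N^{(\alpha-1)/2},\qquad \kappa=c/N^{(\alpha-1)/2}.$$
Up to a factor the loss is $\rho_\kappa(X-T)$, where $X$ is the fit, rescaled in the same way. Unless stated otherwise the theorems concern $\alpha=2$.

If $\Sigma=\sigma^2I$, we rescale to $\sigma=1$ and transpose $Y$ when $n<p$. Thus $T$ is $N\times K$ and $T'T=NS^\alpha$, where $S=Y'Y/N$. A tied fit $\hat X$ minimizes the loss over the cone $\{X:X'X=d^2I,\ d\ge0\}$. Its scale $\hat d$ gives $\hat r=\hat d/d_0$, where $d_0=\|T\|_*/K$.

### 2.2 Fits with artificial outliers

In this subsection and the next, $\gamma\to0$ and one of two cases holds. Either $\Sigma=I$, or $\alpha=2$, $n\ge p$ and $\Sigma$ has fixed eigenvalues $\zeta_1>\dots>\zeta_J>0$. Let $\Pi_j$ be the eigenprojections of $\Sigma$, with ranks $m_j$. Put $\Omega=\Sigma^\alpha$ and $\omega_j=\zeta_j^\alpha$.

The polar factor of $Y$ is uniformly distributed and independent of $S$. On an enlarged probability space it equals $Z(Z'Z)^{-1/2}$, where $Z$ is an $N\times K$ standard Gaussian matrix independent of $S$. Standard singular value bounds (Davidson and Szarek, 2001) give
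$$T=Z\Phi,\qquad\|\Phi-\Omega^{1/2}\|=O(\sqrt\gamma),\qquad\|T'T-N\Omega\|=O(\sqrt{NK}).\tag{3}$$

A GOE matrix is a symmetric $K\times K$ matrix with independent centered Gaussian entries, of variance 1 above the diagonal and 2 on it. Put $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$ and let $K\to\infty$. The spectrum of $\sqrt{N/K}(S_0-I)$ is bounded whp and converges to the semicircle law (Bai and Yin, 1988). Attach independent ordered GOE eigenvalues to the eigenvectors of $S_0$. This gives a GOE matrix $G_0$, independent of $Z$, with $\|\sqrt N(S_0-I)-G_0\|_F=o(K)$. Expanding $S^\alpha$ to first order,
$$\big\|\Pi_j\big(T'T-N\Omega-\alpha\omega_j\sqrt N G_0\big)\Pi_j\big\|_F=o(K\sqrt N).\tag{4}$$

**Lemma 1.** *(a) Let $K\to\infty$ and fix $x\ge0$. There is an $X$ such that $X'X/N$ has eigenvalues $\omega_j+x^2$ with multiplicities $m_j$, and*
$$\rho_\kappa(X-T)\le2\kappa xK\sqrt N+\sum_jm_j^2\,\frac{\alpha^2\omega_j^2+2x^2\omega_j}{4(\omega_j+x^2)}+o(K^2).$$

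*(b) There is an $X$ with $X'X=N(\Omega+I)$ and $\|X-T\|_1=O(K\sqrt N+K^2)$. If $K^2=o(N)$, there is an $X$ with $X'X=N\Omega+a^2I$ for some $a$, and $\|X-T\|_1=o(K\sqrt N)$.*

*Proof.* Let $I_0$ be the $N\times K$ matrix $(I_K,0)'$. Let $T_1=G\Phi$ consist of the first $K$ rows of $T$, where $G=I_0'Z$, and let $T_2$ consist of the others.

(a) For $A=T+x\sqrt NI_0$ we have $A'A=N(\Omega+x^2I)+H$, where
$$H=T'T-N\Omega+x\sqrt N(T_1+T_1'),\qquad\|H\|=O(\sqrt{NK}).$$
The $j$th group of eigenvalues of $A'A$ equals $N(\omega_j+x^2)$ plus the eigenvalues of the block $\Pi_jH\Pi_j$, up to errors $O(\|H\|^2/N)=O(K)$. Obtain $X$ by replacing the corresponding singular values of $A$ with $\{N(\omega_j+x^2)\}^{1/2}$. Then
$$\|X-A\|_F^2=\sum_j\frac{\|\Pi_jH\Pi_j\|_F^2}{4N(\omega_j+x^2)}+o(K^2).$$
By (3) and (4), $\Pi_jH\Pi_j/\sqrt N$ is within $o(K)$ in Frobenius norm of
$$\Pi_j\{\alpha\omega_jG_0+x\sqrt{\omega_j}(G+G')\}\Pi_j .$$
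This matrix has squared norm $(\alpha^2\omega_j^2+2x^2\omega_j)m_j^2+o(K^2)$. Now apply (2).

(b) Put $H=N\Omega-T_2'T_2$, so that $\|H\|=O(\sqrt{NK})$ and $\|H\|_F=O(K\sqrt N)$. For $a^2\ge\|H\|$, replace $T_1$ by $(a^2I+H)^{1/2}$. The resulting $X$ satisfies $X'X=N\Omega+a^2I$ and
$$\|X-T\|_1\le Ka+K\|H\|_F/a+K\|T_1\|_F .$$
The last term is $O(K^2)$. Take $a^2=N$ for the first claim and $a^2=\|H\|_F$ for the second. □

For $\Sigma=I$, the sum in (a) equals $K^2g(x)$, where
$$g(x)=\frac{\alpha^2+2x^2}{4(1+x^2)} .$$
When $\alpha=2$, $g$ decreases from 1 to $1/2$. Artificial outliers can therefore remove up to half of the least-squares loss.

### 2.3 A matching lower bound

A competing fit could choose its large residuals in a way that depends on the data. To control all such choices, we test the equation $X'X=d^2I$ against a suitable matrix $\Lambda$. Its construction, which projects a Gaussian vector on a convex set of not too small measure, is borrowed from discrepancy theory (Rothvoss, 2017).

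**Lemma 2.** *Let $W$ be a GOE matrix and $B$ a fixed $N\times K$ matrix. Let $\mathcal V_0\subset\mathcal V$ be fixed spaces of symmetric matrices whose dimensions differ by a bounded amount, and let $W_{\mathcal V}$ be the projection of $W$ on $\mathcal V$. For each $\varepsilon>0$ there are $\beta\ge1$ and $b>0$, depending only on $\varepsilon$, such that for large $K$, with probability at least $1-e^{-bK^2}$, some $\Lambda\in\mathcal V_0$ satisfies*
$$\|\Lambda-W_{\mathcal V}\|_F\le\varepsilon K,\qquad\|\Lambda\|\le5\sqrt K,\qquad\|B\Lambda\|_\infty\le\beta\|B\|_F/\sqrt K .$$

*Proof.* Let $W_0$ be the projection of $W$ on $\mathcal V_0$. Let $\mathcal C\subset\mathcal V_0$ be the convex set defined by the last two inequalities. By Jensen's inequality $E\|W_0\|\le E\|W\|\le\{2+o(1)\}\sqrt K$, so $P(\|W_0\|\le5\sqrt K)\ge1/2$.

The entry $(BW_0)_{il}$ is Gaussian with variance at most $2|B_{i\cdot}|^2$. A standard normal $\xi$ satisfies $P(|\xi|\le u)\ge e^{-C/u^2}$ for all $u>0$. Under a centered Gaussian measure, a symmetric convex set and a symmetric slab are positively correlated (Šidák, 1967). Multiplying over the $NK$ slabs gives
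$$P(W_0\in\mathcal C)\ge\tfrac12e^{-CK^2/\beta^2}.$$

Gaussian concentration (Ledoux, 2001) gives
$$P(W_0\in\mathcal C)\,P\{\operatorname{dist}(W_0,\mathcal C)\ge u\}\le e^{-u^2/8}.$$
Take $u=\varepsilon K/2$, choose $\beta$ with $C/\beta^2\le\varepsilon^2/64$, and let $\Lambda$ be the point of $\mathcal C$ nearest to $W_0$. Finally, $W_{\mathcal V}-W_0$ is Gaussian in a space of bounded dimension. Its norm exceeds $\varepsilon K/2$ with probability exponentially small in $K^2$. □

Fix $M$ and consider all decompositions
$$X=T+F+B^*,\qquad\|F\|_F\le MK,\qquad\|B^*\|_1\le MK^2.\tag{5}$$
Put $L=\gamma^{-1/4}$. Round the entries of $B^*$ toward zero to multiples of $L$, call the result $B$, and put $E=B^*-B$. Then $\|E\|_1\le\|B^*\|_1$ and $\|E\|_F^2\le LMK^2$. Moreover $B$ lies in the nonrandom set
$$\mathcal B=\{B\in L\mathbb Z^{N\times K}:\|B\|_1\le MK^2\}.$$
For each $B\in\mathcal B$, fix a polar decomposition $B=Q\Theta$ with $Q'Q=I$ and $\Theta=(B'B)^{1/2}$. The matrix $G=Q'Z$ is standard Gaussian and independent of $G_0$.

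**Lemma 3.** *Let $K\to\infty$. Then $\log|\mathcal B|=o(K^2)$. Whp, for every decomposition (5),*
$$X'X=T'T+B'B+2\operatorname{sym}(T'B+B'E+X'F)+R,\qquad\|R\|_*=o(\sqrt NK^{3/2}),\tag{6}$$
$$T'B=\Phi'G'\Theta,\qquad\|G\|_F\le2K.\tag{7}$$

*Proof.* With $s=\lfloor MK^2/L\rfloor$ we have $|\mathcal B|\le\binom{2NK+s}{s}$. Hence $\log|\mathcal B|=O\{K^2\gamma^{1/4}\log(1/\gamma)\}=o(K^2)$, and (7) follows by a union bound.

Direct expansion gives (6) with $R=2\operatorname{sym}(T'E)+E'E-F'F$. A union bound over supports gives $|Z'f|\le C\{K\log(e/\gamma)\}^{1/2}|f|$ for all $K$-sparse $f$. Splitting any vector $f$ into blocks $f_k$ of $s$ coordinates, in decreasing order of magnitude, gives
$$\sum_k|f_k|\le|f|+\|f\|_1/\sqrt s,\tag{8}$$
as in Candès et al. (2006). Apply this with $s=K$ to each column of $E$ and sum over columns:
$$\|T'E\|_*\le C\sqrt{\log(e/\gamma)}\,\big(K\|E\|_F+\|E\|_1\big).$$
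Thus $\|R\|_*=O(LK^2)=o(K^2/\sqrt\gamma)$. □

**Proposition 1.** *Let $\Sigma=I$, $K\to\infty$ and $\gamma\to0$. Fix $M$ and $\varepsilon>0$. There is a constant $\beta$ such that whp the following holds. For every decomposition (5) with $X'X=d^2I$, the number $x=\|B\|_F/\sqrt{NK}$ and the columns $b_l^*$ of $B^*$ satisfy*
$$d^2=N(1+x^2)\{1+o(1)\},\qquad\sum_{l=1}^K\big||b_l^*|-x\sqrt N\big|=o(dK),\tag{9}$$
$$\sqrt{g(x)}\le\frac{\|F\|_F}{K}+\beta\min(x,1)\frac{\|B^*\|_1}{K^2}+\varepsilon.\tag{10}$$

*Proof.* Put $\bar d=d+\sqrt N$. We have $\|X-T-B\|_F=O(\sqrt LK)=o(\sqrt{NK})$. Therefore $\|B\|_F=O(\bar d\sqrt K)$ and
$$\|(T+B)'(T+B)-d^2I\|_*=o(\bar d^2K).$$
By (3) and (7), $\|T'T-NI\|_*$ and $\|T'B\|_*$ are also $o(\bar d^2K)$. Hence $\|B'B-(d^2-N)I\|_*=o(\bar d^2K)$. Taking traces gives the first part of (9). Consequently $\bar d=O(d)$ and
$$\|\Theta-x\sqrt NI\|_F^2\le\|B'B-Nx^2I\|_*=o(d^2K).\tag{11}$$
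The nuclear norm also bounds the sum of the absolute diagonal entries. With the Cauchy–Schwarz inequality and $\|E\|_F=o(\sqrt{NK})$, this gives the second part of (9).

For each $B\in\mathcal B$, the matrix
$$W=\frac{\alpha G_0+x(G+G')}{v},\qquad v=\sqrt{\alpha^2+2x^2},$$
is GOE. Apply Lemma 2 with $\mathcal V$ the space of all symmetric matrices and
$$\mathcal V_0=\{\Lambda:\operatorname{tr}\Lambda=\langle\Lambda,B'B\rangle=0\}.$$
Since $\log|\mathcal B|=o(K^2)$, whp the matrix $\Lambda$ exists and $|\|W\|_F-K|\le\varepsilon K$, for all $B\in\mathcal B$ at once. For small $\varepsilon$ it follows that $\langle\Lambda,W\rangle\ge(1-3\varepsilon)K^2$ and $\|\Lambda\|_F\le(1+2\varepsilon)K$.

By (3), (4), (7) and (11),
$$\|T'T-NI+2\operatorname{sym}(T'B)-\sqrt NvW\|_*=o(dK^{3/2}).$$
Taking the inner product of (6) with $\Lambda$ therefore gives
$$0=\sqrt Nv\langle\Lambda,W\rangle+2\langle B\Lambda,E\rangle+2\langle X\Lambda,F\rangle+o(dK^2).$$
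Here $|\langle B\Lambda,E\rangle|\le\beta x\sqrt N\|B^*\|_1$ and $\|X\Lambda\|_F=d\|\Lambda\|_F$. Divide by $2dK^2$ and use (9). Since $g$ is bounded, we obtain (10) with $C\varepsilon$ in place of $\varepsilon$, which suffices. □

### 2.4 Theoretical properties

**Theorem 1.** *Let $\Sigma=\sigma^2I$. Suppose that $K\to\infty$, $K/N\to0$, $c/\sqrt N\to\infty$ and $c/(\sigma^2K)\to t\in[0,\infty]$. The following limits hold in probability.*

*(a) If $t>1/8$, then $\hat r\to1$. If also $c^2/(N\log N)\to\infty$, then whp the tied fit is unique and equals that of Cover.*

*(b) If $0<t<1/8$, then $\hat r\to r$, the unique root in $(\sqrt2,\infty)$ of $\sqrt{r^2-1}=2tr^4$. All but $o(K)$ columns of the residual matrix in (1) (rows, if $n<p$) contain an entry of absolute value $\sigma^2N\{\sqrt{r^2-1}+o(1)\}$.*

*(c) If $t=0$, then $\hat r\to\infty$.*

The residuals in (b) are of order $N$, although the largest entry of the matrix being fitted is $O(\sqrt{N\log N})$.

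*Proof.* We first find the limits, for any $\alpha$, assuming $\kappa\to\infty$ and $t_N=\kappa\sqrt N/K\to t$. Let $\hat X-T=F+B^*$ attain the minimum in (2). By Lemma 1(a), for every fixed $y\ge0$,
$$\|F\|_F^2+2\kappa\|B^*\|_1\le K^2\{g(y)+2t_Ny+o(1)\}.\tag{12}$$
The choice $y=0$ shows that (5) holds and that $\|B^*\|_1=o(K^2)$. Since $\varepsilon$ in Proposition 1 is arbitrary,
$$\|F\|_F^2\ge K^2\{g(x)-o(1)\},\qquad\|B^*\|_1\ge K\sqrt N\{x-o(1+x)\},\tag{13}$$
and $\hat r=\sqrt{1+x^2}\{1+o(1)\}$.

If $t=\infty$, then (12) and (13) force $x\to0$. If $t=0$, they give $g(x)\to\inf g$, so $x\to\infty$ when $\alpha^2>2$ and $x\to0$ when $\alpha^2<2$. If $0<t<\infty$, they show that $x$ is bounded and asymptotically minimizes
$$f(x)=g(x)+2tx=\frac{\alpha^2}4+2tx-\frac{(\alpha^2-2)x^2}{4(1+x^2)}.$$
The maximum of $x/(1+x^2)$ is $1/2$, attained at $x=1$. Hence zero is the unique minimizer when $t>(\alpha^2-2)/16$, and is not a minimizer when $t<(\alpha^2-2)/16$. In the latter case the equation $f'(x)=0$ reads
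$$(\alpha^2-2)x=4t(1+x^2)^2 .$$
It has two positive roots, one on each side of 1, and the larger root $x_*$ is the unique minimizer. Setting $\alpha=2$ gives all the stated limits.

In case (b), both inequalities in (13) must be asymptotic equalities. Together with (9), this shows that all but $o(K)$ columns have both $\|b_l^*\|_1$ and $|b_l^*|$ equal to $\sqrt N\{x_*+o(1)\}$. The same is then true of $\|b_l^*\|_\infty$, which lies between $|b_l^*|^2/\|b_l^*\|_1$ and $|b_l^*|$. Since $\|F\|_F^2=o(NK)$, part (b) follows.

It remains to prove the exact equality in (a). Let $X_0$ be the tied *Cover* fit and put $\Lambda=KS/\operatorname{tr}S-I$. Then $\operatorname{tr}\Lambda=0$, $\|\Lambda\|=O(\sqrt\gamma)$ and $T-X_0=X_0\Lambda$. Given $S$, each column of $X_0$ or $X_0\Lambda$ has a uniform direction. Hence $\|X_0\|_\infty=O(\sqrt{\log N})$ and $\|X_0\Lambda\|_\infty\le\kappa/2$ whp.

Put $\Delta=\hat X-X_0$. Both fits are tied, so $2\langle X_0\Lambda,\Delta\rangle=-\langle\Lambda,\Delta'\Delta\rangle$. For $|w|\le\kappa/2$, a comparison of second derivatives gives
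$$\rho_\kappa(u-w)-w^2+2wu\ge\rho_{\kappa/2}(u).$$
Summing over entries and using the optimality of $\hat X$, we get $\rho_{\kappa/2}(\Delta)\le|\langle\Lambda,\Delta'\Delta\rangle|$. For the rest of the proof, let $\Delta=F+B$ attain (2) with cut-off $\kappa/2$. Then
$$\tfrac12\|F\|_F^2+\kappa\|B\|_1\le C\gamma\|B\|_F^2+|\langle\Lambda,B'B\rangle|.\tag{14}$$

Every principal submatrix of $\Lambda$ of order at most $2s$ has norm $O(\sqrt{s\log K/N})$, uniformly in $s$. This follows from a union bound when $s\log K\le K$, and from the bound on $\|\Lambda\|$ otherwise. Applying (8) with $s=\lceil\|b\|_1^2/|b|^2\rceil$ gives
$$|b'\Lambda b|\le C\sqrt{\log K/N}\,\|b\|_1|b|\qquad\text{for all }b.$$
The rows of $B$ have length at most $\|\Delta\|=O(\sqrt N)$. The last term of (14) is therefore $O(\sqrt{\log K})\|B\|_1=o(\kappa)\|B\|_1$.

Next, corresponding columns $b$ and $f$ of $B$ and $F$ satisfy, for fixed small $\varepsilon$,
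$$|b|^2\le(\hat d+|f|)^2-d_0^2+2\|X_0\|_\infty\|b\|_1\le\tfrac12\varepsilon^2N+C\varepsilon^{-2}|f|^2+o(\sqrt N)\|b\|_1,$$
where we used $\hat r\to1$. Treating $|b|>\varepsilon\sqrt N$ and $|b|\le\varepsilon\sqrt N$ separately gives
$$\|B\|_F^2\le\varepsilon\sqrt N\|B\|_1+C\varepsilon^{-2}\|F\|_F^2 .$$
Finally, $\gamma\sqrt N=\kappa/t_N\le8\kappa$. For small $\varepsilon$, (14) now forces $F=B=0$. □

The next theorem places no lower bound on the cut-off.

**Theorem 2.** *Let $\Sigma=\sigma^2I$ and $K/N\to0$.*

*(a) If $K^2/N\to0$, then $\hat r\to1$ in probability for every sequence of cut-offs.*

*(b) If $\liminf K^2/N>0$ and $c=o(K)$, there is a $\delta>0$ such that $\hat r\ge1+\delta$ whp.*

*Proof.* Let $\hat X-T=F+B^*$ attain (2). Since $\rho_\kappa\le2\kappa\|\cdot\|_1$, we have $\|B^*\|_1\le\|X-T\|_1$ for every $X$ in the cone.

(a) Lemma 1(b) gives $\|B^*\|_1=o(K\sqrt N)$. Comparison with the least-squares fit gives $\|F\|_F=O(K)$. Therefore
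$$K|\hat d-d_0|\le\|\hat X-T\|_*\le\|B^*\|_1+\sqrt K\|F\|_F=o(K\sqrt N).$$

(b) Lemma 1(b) gives $\|B^*\|_1\le MK^2$ for some constant $M$. Lemma 1(a), with $x=1$, gives $\|F\|_F^2\le\{3/4+o(1)\}K^2$. Then (10) with $\varepsilon=0.1$ yields $\sqrt{g(x)}\le0.97+\beta Mx$. Since $g(0)=1$, the number $x$ is bounded away from zero, and (9) completes the proof. □

Passing to subsequences gives the two dichotomies announced earlier. If $\sqrt N\ll K\ll N$, the tied fit is consistent when $\liminf c/(\sigma^2K)>1/8$ and inconsistent when $\limsup c/(\sigma^2K)<1/8$. If $c$ is fixed and $K=o(N)$, it is consistent exactly when $K^2=o(N)$.

Only constants change in the proof of Theorem 2 if the columns have different, data-dependent cut-offs lying whp between two fixed positive multiples of $c$. When $n/\log p\to\infty$, this covers the cut-offs based on median absolute deviations in Huang and Lee (2016).

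The transition is caused by the exponent in the loss.

**Theorem 3.** *Let $\Sigma=I$ and use the exponent $\alpha$. Suppose that $K\to\infty$, $K/N\to0$, $\kappa\to\infty$ and $\kappa\sqrt N/K\to t\in[0,\infty]$. If $\alpha<\sqrt2$, then $\hat r\to1$ in probability for every $t$. If $\alpha>\sqrt2$, then $\hat r\to1$ when $t>(\alpha^2-2)/16$, while $\hat r$ tends to a limit in $(\sqrt2,\infty]$ when $t<(\alpha^2-2)/16$.*

*Proof.* This was shown in the first part of the proof of Theorem 1. □

## 3. SEVERAL DISTINCT EIGENVALUES

When the multiplicities are known, pooling the sample eigenvalues gives the oracle estimate considered by Huang and Lee. Its operator norm error is $O(\sqrt{p/n})$. In the following range, *RCover* cannot come close to it with the same multiplicities.

**Theorem 4.** *Let $\Sigma$ have fixed distinct eigenvalues $\zeta_1>\dots>\zeta_J>0$, with arbitrary multiplicities and eigenvectors. Suppose that $p/n\to0$, $\liminf p^2/n>0$ and $c=o(p)$. There is a $\delta>0$ such that whp, for all $\tau_1\ge0$ and $\tau_2>0$, every global minimizer of (1) with the same multiplicities as $\Sigma$ satisfies $\|\hat\Sigma-\Sigma\|>\delta$.*

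*Proof.* Put $q^2=\sum_j\omega_jm_j^2$, which is of order $K^2$. Suppose that a minimizer $X$ has the correct multiplicities and $\|\hat\Sigma-\Sigma\|\le\delta$. Write
$$\hat\Gamma=X'X/N=\hat\Sigma^2=\sum_j\hat\omega_j\hat P_j .$$

The map $\zeta\mapsto\sqrt{\zeta^2+1}$ strictly shortens gaps. For small $\delta$, the fit of Lemma 1(a) with $x=1$ and the first fit of Lemma 1(b) thus have penalties no larger than that of $X$. Their losses therefore bound the loss of $X$. As in Theorem 2, the optimal decomposition satisfies (5) for some $M$, and
$$\|F\|_F^2\le\Big(1-\frac1{2\omega_1+2}\Big)q^2+o(K^2).\tag{15}$$

For each $B\in\mathcal B$ put $\Gamma=\Omega+B'B/N$. Cut the real line at the midpoints between consecutive $\omega_j$, and let $P_1,\dots,P_J$ be the resulting spectral projections of $\Gamma$. Let $\mathcal V$ consist of the symmetric matrices commuting with every $P_j$. Define $\mathcal V_0$ by the further conditions $\langle\Lambda,\Gamma\rangle=0$ and $\langle\Lambda,P_j\rangle=0$ for all $j$. Lemma 2, with $W=G_0$, supplies $\Lambda$ whp for all $B\in\mathcal B$ at once. From now on $B$ is the rounding of $B^*$.

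We first compare $P_j$ with $\hat P_j$. Put $\Delta=E+F$. Using (7) and $\Theta=Q'(X-T-\Delta)$,
$$\begin{aligned}N(\hat\Gamma-\Gamma)={}&\big[T'T-N\Omega+2\operatorname{sym}\{X'\Delta+\Phi'G'Q'(X-T)\}\big]\\&-\big[\Delta'\Delta+2\operatorname{sym}(\Phi'G'Q'\Delta)\big].\end{aligned}$$
The first bracket has Frobenius norm $O(K\sqrt{NL})$, and the second has nuclear norm $O(LK^2)$. Thus
$$\hat\Gamma-\Gamma=H_1+H_2,\qquad\|H_1\|_F^2+\|H_2\|_*=O(LK\gamma).$$
Taking traces gives $\|B\|_F^2\le C\delta NK$.

Let $u$ be one of the midpoints, and let $P$ and $\hat P$ project on the spectra of $\Gamma$ and $\hat\Gamma$ above $u$. The distance $h$ from $u$ to the spectrum of $\hat\Gamma$ is bounded below. As in the curvature argument of Vu and Lei (2013),
$$\langle\hat\Gamma-uI,\hat P-P\rangle\ge h\operatorname{tr}\{\hat P(I-P)+(I-\hat P)P\}=h\|\hat P-P\|_F^2,$$
whereas $\langle\Gamma-uI,\hat P-P\rangle\le0$. Hence
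$$h\|\hat P-P\|_F^2\le\|H_1\|_F\|\hat P-P\|_F+\|H_2\|_*,$$
and so $\|\hat P_j-P_j\|_F^2=O(LK\gamma)$ for each $j$.

Relative to $P_j$ and $I-P_j$, the diagonal blocks of $\hat P_j-P_j$ agree up to sign with those of $(\hat P_j-P_j)^2$. Since $\Lambda$ commutes with $P_j$ and is orthogonal to it,
$$|\langle\Lambda,X'X\rangle|\le CN\|\Lambda\|\sum_j\|\hat P_j-P_j\|_F^2=o(\sqrt NK^2).$$

Let $\bar\Lambda=\sum_j\Pi_jG_0\Pi_j$. The gaps of $\Sigma$ are fixed, so $\|\hat P_j-\Pi_j\|\le C\delta$. As $\|G_0\|=O(\sqrt K)$, we obtain $\|\Lambda-\bar\Lambda\|_F\le C(\varepsilon+\delta)K$. With (3) and (4), this gives
$$\langle\Lambda,T'T-N\Omega\rangle\ge\sqrt N\{2q^2-C(\varepsilon+\delta)K^2\},\qquad\|X\Lambda\|_F\le\sqrt N\{q+C(\varepsilon+\delta)K\}.$$
The bound on $\|B\|_F$, together with (7) and Lemma 2, gives
$$|\langle\Lambda,T'B\rangle|+|\langle B\Lambda,E\rangle|\le C\beta\sqrt\delta\,\sqrt NK^2 .$$

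Take the inner product of (6) with $\Lambda$ and use $\langle\Lambda,\Gamma\rangle=0$. The preceding bounds yield
$$\|F\|_F\ge q-C(\varepsilon+\beta\sqrt\delta)K,$$
where $C$ depends on neither $\varepsilon$ nor $\delta$. Choosing first $\varepsilon$ and then $\delta$ small contradicts (15). □

## 4. PROPORTIONAL DIMENSIONS

The preceding sections require $K=o(N)$. For an intermediate range of cut-offs, inconsistency holds at every positive limit of $K/N$.

**Theorem 5.** *Let $\Sigma=\sigma^2I$, $K/N\to\gamma_0\in(0,1]$ and $\sqrt N\ll c\ll N$. There is a $\delta>0$, depending only on $\gamma_0$, such that $\hat r\ge1+\delta$ whp.*

*Proof.* The squared distance from $A$ to the cone is $e(A)=\|A\|_F^2-\|A\|_*^2/K$. Let $\hat X-T=F+B$ attain (2). Then $\hat X$ is a nearest point of the cone to $T+B$, so
$$\rho_\kappa(\hat X-T)=\|T+B\|_F^2-K\hat d^2+2\kappa\|B\|_1\ge\rho_\kappa(T)-K\hat d^2 .$$
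Given $S$, the entries of $T$ have fourth moments at most $3\|S\|^4=O(1)$. Since $\kappa\to\infty$, it follows that $\rho_\kappa(T)=\|T\|_F^2-o(N^2)$.

On the other hand, (2) and $c=o(N)$ bound the minimal loss by $e(T+x\sqrt NI_0)+o(N^2)$ for each fixed $x$. Also $\langle T,I_0\rangle=O_P(\sqrt N)$. Combining these facts,
$$\frac{\hat d^2}N\ge\Big(\frac{\|T+x\sqrt NI_0\|_*}{K\sqrt N}\Big)^2-x^2-o(1).\tag{16}$$

Let $D=\operatorname{diag}(s_1,\dots,s_K)$ now hold the eigenvalues of $S$. By orthogonal invariance, the nuclear norm in (16) equals $\sqrt N\|I_0D+xQ\|_*$, where $Q$ is a uniform $N\times K$ matrix with orthonormal columns, independent of $D$. Let $Q_1$ be its first $K$ rows and $Q_2$ the rest. For $\eta>0$ define the skew-symmetric matrix
$$\Xi=\begin{pmatrix}\Xi_1&-\Xi_2'\\\Xi_2&0\end{pmatrix},\qquad(\Xi_1)_{ij}=\frac{Q_{ij}-Q_{ji}}{s_i+s_j+2\eta},\qquad\Xi_2=Q_2(D+\eta I)^{-1}.$$
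Since $\Xi_1=\int_0^\infty e^{-u(D+\eta I)}(Q_1-Q_1')e^{-u(D+\eta I)}du$, we have $\|\Xi\|\le2/\eta$. Direct calculation gives $\langle\Xi I_0,I_0D\rangle=0$ and
$$-\langle\Xi^2I_0,I_0D\rangle\le\langle\Xi I_0,Q\rangle=\sum_{i<j\le K}\frac{(Q_{ij}-Q_{ji})^2}{s_i+s_j+2\eta}+\sum_{i>K}\sum_j\frac{Q_{ij}^2}{s_j+\eta}.$$
A Taylor expansion, with constants depending on $\eta$, therefore gives
$$\|I_0D+xQ\|_*\ge\langle e^{x\Xi}I_0,I_0D+xQ\rangle\ge\operatorname{tr}D+x\operatorname{tr}Q_1+\frac{x^2}2\langle\Xi I_0,Q\rangle-O(x^3K).$$

Here $\operatorname{tr}D/K\to1$ and $\operatorname{tr}Q_1=O_P(1)$. By the second and fourth moments of a uniform orthogonal matrix, $\langle\Xi I_0,Q\rangle$ has conditional variance $O(1)$ and conditional mean
$$\frac1N\sum_{i\ne j}\frac1{s_i+s_j+2\eta}+\frac{N-K}N\sum_j\frac1{s_j+\eta}.$$
Hence $\langle\Xi I_0,Q\rangle/K$ tends in probability to
$$\gamma_0E\frac1{s+s'+2\eta}+(1-\gamma_0)E\frac1{s+\eta},$$
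where $s$ and $s'$ are independent Marchenko–Pastur variables with mean 1 and ratio $\gamma_0$.

Let $\eta\downarrow0$. If $\gamma_0<1$, this expression has limit at least $1+\gamma_0/2$, by Jensen's inequality and $E(1/s)=1/(1-\gamma_0)$. If $\gamma_0=1$, it diverges, because the density is of order $s^{-1/2}$ near zero. Fix $\eta$ so that it exceeds $1+\gamma_0/4$. Then (16) gives
$$\hat r^2\ge1+\gamma_0x^2/4-O(x^3)-o(1),$$
and a small fixed $x$ completes the proof. □

## 5. CONCLUDING REMARKS

The *RCover* criterion can fail without any contamination. For spherical Gaussian data with $\sqrt N\ll K\ll N$, its tied fit becomes inconsistent at the cut-off $\sigma^2K/8$, where the limiting scale jumps by $\sqrt2$. Theorem 3 suggests applying the loss to $Y$ itself. With $\alpha=1$, $K\to\infty$, $K=o(N)$ and any diverging cut-off, the tied fit is consistent on such data.

We have not determined the behavior exactly at $t=1/8$, nor the exact limit of $\hat r$ when $c=O(\sqrt N)$ or when the dimensions are proportional. It also remains open whether descent methods started at the *Cover* estimate reach the solutions with artificial outliers.
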